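\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}{\mathsf{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Xf}{\mathbb{X}_{\mathrm f}}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\adj}{adj}

\title{A short proof of a corrected closed-loop theorem for data-driven stochastic predictive control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Pan, Ou, and Faulwasser on data-driven stochastic predictive control asserts recursive feasibility, an expected cost decrease, and an average cost bound. We show by counterexamples that all three assertions fail as printed, and we give a short, self-contained proof of a corrected theorem. We assume persistently exciting data, measured disturbances, covariance bounds in the semidefinite order, and terminal ingredients that satisfy the constraints actually imposed. The algorithm is then recursively feasible, and both cost bounds hold for its predicted stage cost along every realization. They hold in expectation for the incurred stage cost, with the original constant, if the objective is conditioned on past disturbances and the initial cost is integrable. Both results follow from one deterministic rank argument and one algebraic identity.
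\end{abstract}

\section{Introduction}
Recorded trajectories can replace the model of an LTI system, as shown by Willems et al.~\cite{Willems}. Pan, Ou, and Faulwasser~\cite{Pan} combine this fact with Polynomial Chaos Expansions (PCE) to control systems with possibly unbounded disturbances. Following Farina et al.~\cite{Farina}, they initialize their Optimal Control Problem (OCP) at the measured state if this is feasible and cheap enough, and at the previous prediction otherwise. Their Theorem~1 asserts that the scheme stays feasible and that the closed loop satisfies
\begin{subequations}\label{eq:claim}
\begin{align}
\E[V_{k+1}-V_k]&\le-\E[\ell(X_k,U_k)]+\alpha,\label{eq:claimA}\\
\limsup_{t\to\infty}\frac1t\sum_{k<t}\E[\ell(X_k,U_k)]&\le\alpha\doteq\trace(\Sigma_WP).\label{eq:claimB}
\end{align}
\end{subequations}
Here $V_k$ is the optimal value, $\ell$ the stage cost, $P$ the terminal weight, and $\Sigma_W$ the disturbance covariance. (In \cite{Pan} the upper limit is written as a limit.)

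Switching between initial conditions is known to be delicate. Hewing and Zeilinger~\cite{HZ} and K\"ohler and Zeilinger~\cite{KZ} show that chance constraints which hold in prediction may then fail in closed loop. For the cost, Hewing et al.~\cite{HWZ} obtain \eqref{eq:claim} in a model-based scheme with fixed gain by conditioning the objective on the measured state. This device is also used in \cite{KZ} and in a later output-feedback scheme of Pan et al.~\cite{PanOF}. We know of no earlier counterexample to \eqref{eq:claim} for the algorithm of \cite{Pan}.

This paper does not prove \cite[Theorem~1]{Pan} as printed, because that statement is false: both parts of \eqref{eq:claim} fail even if $\alpha$ is multiplied by any fixed constant, and feasibility requires two corrections of the hypotheses (Remark~\ref{rem:hyp}). Under the corrected hypotheses we prove all three assertions, with the constant $\alpha$, in two forms. Theorem~\ref{thm:main} keeps the algorithm and bounds its predicted cost. Theorem~\ref{thm:cond} conditions the objective as in \cite{HWZ,PanOF} and yields \eqref{eq:claim} itself when $\E[V_0]<\infty$. In addition, Proposition~\ref{prop:true} bounds the incurred cost of the original algorithm with an explicit extra term.

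The candidate solution in our proof is the classical shifted one~\cite{Mayne,Farina,Pan}. The simplification lies in the rest of the argument. The proof in \cite{Pan} rests on a basis construction, a stochastic fundamental lemma and an extension of it, and coefficient-wise computations of covariance and cost in a growing basis. We treat predictions as affine functions instead. The data then enter only through a deterministic lemma, which we prove in a few lines. The shift changes the cost by an identity that holds before any average is taken, and each theorem follows by averaging this identity. Neither controllability nor optimality of the terminal gain is needed for the two theorems.

Section~\ref{sec:prelim} fixes the setting, Section~\ref{sec:main} contains the algorithm and the proofs, and Section~\ref{sec:ex} gives the counterexamples. Section~\ref{sec:concl} concludes.

\subsubsection*{Notation}
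We write $\|x\|_Q^2\doteq x^\top Qx$ and use $\preceq$ for the semidefinite order. The notation section of \cite{Pan} includes a factor $\frac12$ in $\|x\|_Q^2$, which its proof omits. Restoring it would halve all costs, so our bounds and counterexamples apply to either convention. The Hankel matrix $\mathcal H_L(v)$ has the windows of length $L$ of a finite sequence $v$ as its columns. If it has full row rank, $v$ is persistently exciting of order $L$.

\section{Preliminaries}\label{sec:prelim}
We first describe the system and the predictions, and then the representation by data.

\subsection{Stochastic LTI systems and affine predictions}
Consider
\begin{equation}\label{eq:sys}
X_{k+1}=AX_k+BU_k+W_k,\qquad W_k=D\phi_k,
\end{equation}
with states in $\R^{n}$ and square-integrable $X_0$. The vectors $\phi_k$ are i.i.d., independent of $X_0$, and have zero mean and identity covariance. This is the exact finite PCE assumed in \cite{Pan}: $\phi_k$ lists the normalized non-constant basis functions of $W_k$. Let $\Sigma_W\doteq DD^\top$ and $\mathcal F_k\doteq\sigma(X_0,\phi_0,\dots,\phi_{k-1})$. The stage cost is $\ell(x,u)\doteq\|x\|_Q^2+\|u\|_R^2$ with $Q\succeq0$ and $R\succ0$.

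Let $\psi=(\psi_0,\psi_1,\dots)$ be an independent copy of $\phi=(\phi_0,\phi_1,\dots)$. A \emph{prediction} is an affine function $Z$ of finitely many $\psi_i$. Its coefficients are the PCE coefficients of \cite{Pan}, and $Z(\phi)$ is its value at the true disturbances. We write $\av[\cdot]$, $\cov[\cdot]$, and $\sd[\cdot]$ for the mean, covariance, and component-wise standard deviation over $\psi$, \emph{with the coefficients held fixed}. The symbol $\E$ is reserved for the expectation over the closed loop, in which the coefficients are random.

\subsection{Data-driven representation}
\begin{assumption}[Data]\label{ass:data}
A recorded trajectory $x_{[0,T]}$, $u_{[0,T-1]}$, $w_{[0,T-1]}$ of $x^+=Ax+Bu+w$ is given, and $v\doteq(u,w)$ is persistently exciting of order $n+N$, where $N\ge1$ is the horizon. Online, the current state and the past values of $\phi$ are known, e.g., because disturbances are measured and $D$ is injective.
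\end{assumption}

Let $\mathcal H$ be the stack of $\mathcal H_{N+1}(x)$, $\mathcal H_N(u)$, and $\mathcal H_N(w)$. The next lemma is a special case of \cite{Willems}. Using the characteristic polynomial follows the state-space proofs in \cite{vanWaarde,Berberich}, and the benefit of treating $w$ as an input is noted in \cite{PanOF}.

\begin{lemma}[Hankel representation]\label{lem:hankel}
Under Assumption~\ref{ass:data}, the column space of $\mathcal H$ is the set of all $N$-step trajectories of $x^+=Ax+Bu+w$.
\end{lemma}
\begin{proof}
The columns are trajectories, and a trajectory is determined by its first state and by $v$. It thus suffices to show that every relation
\[
a^\top x_t+b(q)^\top v_t=0,\qquad 0\le t\le T-N,
\]
is trivial, where $q$ is the forward shift and $b$ is a vector polynomial of degree less than $N$. Applying $\chi(q)\doteq\det(qI-A)$ and using $(qI-A)x_t=[B\ I]v_t$ gives
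\[
\big(a^\top\adj(qI-A)[B\ I]+\chi(q)b(q)^\top\big)v_t=0,\qquad 0\le t\le T-N-n.
\]
The polynomial in parentheses has degree less than $n+N$, so it vanishes by persistency of excitation. Its first summand has degree less than $n=\deg\chi$, hence $b=0$. The coefficient of $q^{n-1}$ is then $a^\top[B\ I]$, hence $a=0$.
\end{proof}

\section{The Predictive Control Scheme and Its Guarantees}\label{sec:main}
We now restate OCP~(20) and Algorithm~1 of \cite{Pan} in terms of predictions and analyse the closed loop.

\subsection{Data-driven OCP}
Given closed sets $\mathbb X,\mathbb U,\Xf$ and tightening factors $\sigma_x,\sigma_u$, define the sets of predictions
\begin{align*}
\mathcal Z&\doteq\{(X,U):\ \av[X]\pm\sigma_x\sd[X]\in\mathbb X,\ \ \av[U]\pm\sigma_u\sd[U]\in\mathbb U\},\\
\mathcal T&\doteq\{X:\ \av[X]\in\Xf,\ \ \cov[X]\preceq\Gamma\}.
\end{align*}
At time $k$, let $\tau\le k$ and let $\bar X$ be affine in $\psi_\tau,\dots,\psi_{k-1}$. The OCP is
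\begin{subequations}\label{eq:ocp}
\begin{align}
\min\ \ &\av[C_k],\qquad C_k\doteq\sum_{i=k}^{k+N-1}\ell(X_{i|k},U_{i|k})+\|X_{k+N|k}\|_P^2,\label{eq:obj}\\
\text{subject to}\ \ &X_{i+1|k}=AX_{i|k}+BU_{i|k}+D\psi_i,\qquad X_{k|k}=\bar X,\label{eq:dyn}\\
&U_{i|k}\text{ is affine in }\psi_\tau,\dots,\psi_{i-1},\label{eq:causal}\\
&(X_{i|k},U_{i|k})\in\mathcal Z,\qquad X_{k+N|k}\in\mathcal T,
\end{align}
\end{subequations}
for $k\le i<k+N$. In \cite{Pan}, the recursion in \eqref{eq:dyn} is imposed without $A$ and $B$, by requiring each coefficient trajectory to lie in the column space of $\mathcal H$. Since affine functions agree exactly when their coefficients do, Lemma~\ref{lem:hankel} shows that this is the same constraint.

\begin{assumption}[Terminal ingredients]\label{ass:term}
We have $P\succeq0$, and there is a gain $K$ such that, with $A_K\doteq A+BK$,
\begin{itemize}
\item[(i)] $P=Q+K^\top RK+A_K^\top PA_K$;
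\item[(ii)] $A_K\Xf\subseteq\Xf$ and $A_K\Gamma A_K^\top+\Sigma_W\preceq\Gamma$;
\item[(iii)] $(X,KX)\in\mathcal Z$ for all $X\in\mathcal T$.
\end{itemize}
\end{assumption}

\begin{remark}[Relation to the original hypotheses]\label{rem:hyp}
In \cite{Pan}, $(P,K)$ comes from the Riccati equation, which implies (i), and $\Gamma=A_K\Gamma A_K^\top+\widehat\Sigma$ for an upper bound $\widehat\Sigma$ on $\Sigma_W$. We make two corrections. First, covariances are compared in the semidefinite order rather than element-wise. Second, (iii) refers to the tightened constraints that the OCP imposes rather than to the chance constraints behind them; this changes nothing if the tightening is exact. Section~\ref{sec:exfeas} shows that neither correction can be omitted.
\end{remark}

\subsection{Control algorithm}
Set $\tilde J_0=\infty$. At each time $k$ the controller takes the following steps, breaking ties in \eqref{eq:ocp} by a fixed measurable rule.
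\begin{enumerate}
\item \emph{Reset.} If \eqref{eq:ocp} with $\tau=k$ and the constant $\bar X=X_k$ is feasible and has value at most $\tilde J_k$, select its solution.
\item \emph{Backup.} Otherwise keep the previous $\tau$ and select the solution for $\bar X=X_{k|k-1}$.
\item Denote the selected cost by $V_k$ and apply $U_k=U_{k|k}(\phi)$.
\item \emph{Shift.} Drop the first stage of the selected solution and append
\[
U_{k+N|k}=KX_{k+N|k},\qquad X_{k+N+1|k}=A_KX_{k+N|k}+D\psi_{k+N}.
\]
Let $\tilde C_{k+1}$ be the expression $C_{k+1}$ for this sequence, and set $\tilde J_{k+1}=\av[\tilde C_{k+1}]$.
\end{enumerate}
Comparing \eqref{eq:sys} with \eqref{eq:dyn} shows, by induction from the last reset, that
\begin{equation}\label{eq:consistent}
X_{k|k}(\phi)=X_k.
\end{equation}

\subsection{Closed-loop properties}
We call $\bar\ell_k\doteq\av[\ell(X_{k|k},U_{k|k})]$ the \emph{predicted} stage cost and $\ell(X_k,U_k)$ the \emph{incurred} one. They coincide at resets.

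\begin{theorem}[Recursive feasibility and predicted cost]\label{thm:main}
Let Assumptions~\ref{ass:data}--\ref{ass:term} hold and let \eqref{eq:ocp} be feasible at $k=0$. Then, along every disturbance realization,
\begin{itemize}
\item[(i)] the selected OCP is feasible for all $k$;
\item[(ii)] $V_{k+1}-V_k\le-\bar\ell_k+\alpha$ for all $k$;
\item[(iii)] $\sum_{k<t}\bar\ell_k\le V_0+t\alpha$ for all $t$, and hence $\limsup_{t\to\infty}\frac1t\sum_{k<t}\bar\ell_k\le\alpha$.
\end{itemize}
If $\E[V_0]<\infty$, then \eqref{eq:claim} holds with $\bar\ell_k$ in place of $\ell(X_k,U_k)$.
\end{theorem}
\begin{proof}
A feasible OCP has a minimizer, since its constraints are closed and $R\succ0$. Take the solution selected at time $k$, and put $Y\doteq X_{k+N|k}\in\mathcal T$ and $W\doteq D\psi_{k+N}$. By \eqref{eq:dyn}--\eqref{eq:causal}, $Y$ depends only on $\psi_\tau,\dots,\psi_{k+N-1}$, so it is independent of $W$.

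The shifted sequence satisfies \eqref{eq:dyn}--\eqref{eq:causal} and inherits all remaining constraints but two. These are $(Y,KY)\in\mathcal Z$, which is Assumption~\ref{ass:term}(iii), and $A_KY+W\in\mathcal T$, which holds because
\[
\av[A_KY+W]=A_K\av[Y]\in\Xf,\qquad \cov[A_KY+W]\preceq A_K\Gamma A_K^\top+\Sigma_W\preceq\Gamma.
\]
So it is feasible for the backup problem at time $k+1$. This proves (i), and it gives $V_{k+1}\le\tilde J_{k+1}$ in either branch of the algorithm.

The shift removes the first stage cost and replaces $\|Y\|_P^2$ by $\ell(Y,KY)+\|A_KY+W\|_P^2$. By Assumption~\ref{ass:term}(i), therefore, identically in $\psi$,
\begin{equation}\label{eq:key}
\tilde C_{k+1}=C_k-\ell(X_{k|k},U_{k|k})+2W^\top PA_KY+\|W\|_P^2.
\end{equation}
Averaging over $\psi_{k+N}$ turns the last two terms into $\alpha$. Hence $\tilde J_{k+1}=V_k-\bar\ell_k+\alpha$, which proves (ii). Summing (ii) and using $V_t\ge0$ gives (iii). The last claim follows by taking expectations.
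\end{proof}

\begin{remark}[Predicted versus incurred cost]
The computation in \cite{Pan} also arrives at (ii). It then passes to \eqref{eq:claimA} by identifying $\E[\bar\ell_k]$ with $\E[\ell(X_k,U_k)]$. This step is invalid: $\bar\ell_k$ averages the disturbances since the last reset under their unconditional law, whereas the absence of a later reset carries information about them.
\end{remark}

To bound the incurred cost, let $\av_k$ set $\psi_i=\phi_i$ for $i<k$ and average over the other $\psi_i$. The \emph{conditioned algorithm} uses the objective $\av_k[C_k]$ and the threshold $\tilde J_k=\av_k[\tilde C_k]$, with unchanged constraints. Should a minimum not be attained, it may select, measurably, any feasible point of cost at most $\tilde J_k$.

\begin{theorem}[Recursive feasibility and incurred cost]\label{thm:cond}
Let Assumptions~\ref{ass:data}--\ref{ass:term} hold, and let \eqref{eq:ocp} be almost surely feasible at $k=0$ with $\E[V_0]<\infty$. Then the conditioned algorithm is almost surely feasible for all $k$ and satisfies \eqref{eq:claimA} and \eqref{eq:claimB}.
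\end{theorem}
\begin{proof}
Feasibility and $V_{k+1}\le\tilde J_{k+1}$ follow from the shifted sequence as before. The coefficients of $\tilde C_{k+1}$ are $\mathcal F_k$-measurable, and $\phi_k$ is independent of $\mathcal F_k$. Thus \eqref{eq:key} and \eqref{eq:consistent} give
\[
\E[V_{k+1}\mid\mathcal F_k]\le\E[\tilde J_{k+1}\mid\mathcal F_k]=\av_k[\tilde C_{k+1}]=V_k-\ell(X_k,U_k)+\alpha.
\]
Take expectations, which are finite by induction, and sum over $k$.
\end{proof}

This completes the proof of the corrected theorem. The rest of the paper concerns the incurred cost of the original algorithm. From now on $(P,K)$ comes from the Riccati equation, as in \cite{Pan}. With $S\doteq R+B^\top PB$, the usual completion of squares reads
\begin{equation}\label{eq:square}
\ell(x,u)+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_S^2.
\end{equation}
Summing it along any sequence satisfying \eqref{eq:dyn}--\eqref{eq:causal} yields
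\begin{equation}\label{eq:excess}
\av[C_k]=\av\big[\|\bar X\|_P^2\big]+N\alpha+\Delta_k,\qquad
\Delta_k\doteq\sum_{i=k}^{k+N-1}\av\big[\|U_{i|k}-KX_{i|k}\|_S^2\big].
\end{equation}
At the selected solution, $\Delta_k$ is the extra cost caused by the constraints.

\begin{proposition}[Incurred cost of the original algorithm]\label{prop:true}
Let Assumptions~\ref{ass:data}--\ref{ass:term} hold with the Riccati pair $(P,K)$, and let \eqref{eq:ocp} be almost surely feasible at $k=0$. Then
\[
\sum_{k<t}\E[\ell(X_k,U_k)]\le\E\big[\|X_0\|_P^2\big]+t\alpha+\E\Big[\sum_{\text{resets }\tau<t}\Delta_\tau\Big].
\]
In particular, \eqref{eq:claimB} holds whenever the last term is $o(t)$.
\end{proposition}
\begin{proof}
Summing \eqref{eq:square} along the closed loop gives the bound with last term $\sum_{k<t}\E[\|U_k-KX_k\|_S^2]$. For a reset at time $\tau$, consider the fictitious run that takes the backup at all later times, and let $c_k^\tau\doteq U_{k|k}-KX_{k|k}$ in that run. Its coefficients are $\mathcal F_\tau$-measurable. The shift removes the first summand of $\Delta_k$ and appends a zero, so $\Delta_{k+1}\le\Delta_k-\av[\|c_k^\tau\|_S^2]$ in that run. Hence
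\[
\E\Big[\sum_{k\ge\tau}\|c_k^\tau(\phi)\|_S^2\,\Big|\,\mathcal F_\tau\Big]=\sum_{k\ge\tau}\av\big[\|c_k^\tau\|_S^2\big]\le\Delta_\tau.
\]
By \eqref{eq:consistent}, $U_k-KX_k=c_k^\tau(\phi)$ for the last reset $\tau\le k$. A reset at $\tau$ is an event in $\mathcal F_\tau$, so summing over $\tau<t$ proves the claim.
\end{proof}

\section{Counterexamples}\label{sec:ex}
All examples satisfy Assumptions~1--3 of \cite{Pan} as printed and use the original algorithm. In each of them $D$ is invertible. Hence $\phi_k$ can be recovered from $W_k$, and by the law of large numbers a long experiment with standard Gaussian inputs is persistently exciting of any prescribed order. The first two examples also satisfy Assumption~\ref{ass:term}, and they do not depend on which order is used for covariances.

\subsection{Scalar dynamics: the cost decrease fails}
Let $A=B=Q=1$ and $R=2$, so that $P=2$ and $K=-\frac12$. Let $W_k=\pm1$ with equal probability, $\mathbb X=\mathbb U=\Xf=\R$, $\Gamma=\frac43$, and $X_0=x_0\ge2$. Then $\alpha=2$.

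The feedback $K$ is always feasible, and thus optimal by \eqref{eq:excess}. Therefore $X_{k+1}=\frac12X_k+W_k$, $\ell(X_k,U_k)=\frac32X_k^2$, and $V_k=2p_k+2N$, where
\[
p_0=x_0^2,\qquad p_{k+1}=\min\{X_{k+1}^2,\ \tfrac14p_k+1\}.
\]
The difference $e_k\doteq X_k^2-p_k$ obeys $e_0=0$ and $e_{k+1}=\max\{0,\frac14e_k+X_kW_k\}$. So $\E[e_1]=\frac12x_0$ and, since $X_1\ge0$, we get $\E[e_2]\le\frac14\E[e_1]+\frac12\E[X_1]=\frac38x_0$. Consequently
\[
\E[V_2-V_1]+\E[\ell(X_1,U_1)]-\alpha=2\,\E[e_1-e_2]\ge\tfrac14x_0.
\]
Thus \eqref{eq:claimA} fails by an arbitrarily large margin.

\subsection{Delay line: the average cost bound fails}
Here the controller repeatedly plans an expensive reaction to a rare disturbance, and resets whenever that disturbance does not occur. The reaction then barely enters the predicted cost, but it is paid in full.

Fix $d\ge3$ and consider the controllable system with state $x=(z^1,\dots,z^d,y)$ and input $(u^1,u^2)$ given by
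\begin{align*}
z^1_{k+1}&=u^1_k+5\zeta_k, & z^j_{k+1}&=z^{j-1}_k+\xi_k\eta^j_k/d\quad(3\le j\le d),\\
z^2_{k+1}&=z^1_k+12\xi_k, & y_{k+1}&=z^2_k+u^2_k+\xi_k\eta^0_k/d.
\end{align*}
All $\zeta_k,\eta_k^j,\xi_k$ are independent. The $\zeta_k$ and $\eta_k^j$ are symmetric signs, and $\xi_k$ equals $\pm5d$ with probability $1/(50d^2)$ each and is zero otherwise. The entries of $\phi_k$ are $\zeta_k$, $\xi_k$, and the products $\xi_k\eta_k^j$, which serve only to make $D$ invertible. Choose
\[
\|x\|_Q^2=(z^d)^2+(y-z^3)^2,\quad R=360d\,I,\quad N=d,\quad
\mathbb X=[-50d,50d]^d\times[-40,40],\quad \mathbb U=\R^2.
\]
Take $\sigma_x=3$, which is the value $\sqrt{(2-\varepsilon_x)/\varepsilon_x}$ proposed in \cite{Pan} for the violation probability $\varepsilon_x=\frac15$.

We have $A^d=0$, and \eqref{eq:square} holds with $\|x\|_P^2=\sum_j(z^j)^2+(y-z^3)^2$, $K=0$, and $S=(360d+1)I$. Hence $\alpha=169+1/d$. Let $\widehat\Sigma=\Sigma_W$. The first diagonal entry of $\Gamma$ is then $25$, and the others lie in $[169,170]$. The set $\Xf=\{\|x\|_P\le\frac12\}$ is invariant and its coordinates are at most $0.71$ in modulus. Assumption~\ref{ass:term}(iii) holds since $0.71+3\sqrt{170}<40$. Its probabilistic version in \cite{Pan} holds by Chebyshev's inequality, since $170/39^2+170d/(49d)^2<\frac15$.

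Call a state \emph{regular} if $|z^j|=5$ for all $j$ and $y=z^3$. We start from a regular state.

\subsubsection*{Solution at a regular state}
Consider a reset at time $\tau$ with $z^1=5$; for $z^1=-5$, the constant term of the input below changes sign. Let $\xi'_\tau$ be the entry of $\psi_\tau$ that corresponds to $\xi_\tau$. The predicted $y$ at time $\tau+2$ is $5+12\xi'_\tau+U^2_{\tau+1|\tau}$ plus an independent centred term of variance $d^{-2}$. Relax the OCP by dropping the terminal constraint and all state bounds except the one on this prediction. By \eqref{eq:excess}, the unique minimizer has all inputs zero except
\[
U^2_{\tau+1|\tau}=-m-g\xi'_\tau,
\]
where $(m,g)$ minimizes $m^2+g^2$ subject to $|5-m|+3\sqrt{(12-g)^2+d^{-2}}\le40$. The point $(0,\frac12)$ is feasible, and feasibility implies $m+3g\ge1$. Thus
\[
m^2+g^2\le\tfrac14,\qquad g\ge\tfrac16.
\]
This minimizer satisfies the dropped constraints. Indeed, each predicted $z^j$ has mean in $[-5,5]$ and variance at most $170$. Before time $\tau+2$ the predicted $y$ has mean $\pm5$ and variance at most $d^{-2}$, and afterwards it has mean zero and variance at most $170$. From time $\tau+d$ on, the predicted state has mean zero and covariance $\Gamma$. So all regular states have the same value $V^\circ$, and
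\begin{equation}\label{eq:Vreg}
V^\circ-N\alpha\le25d+\tfrac14(360d+1)\le25+169(d-1)\le\trace(P\Gamma).
\end{equation}
Subsequent backups return the shifted sequence. For the first backup the same relaxation applies, and for later ones the shifted sequence has $\Delta_k=0$.

\subsubsection*{Reset times}
Call $k$ \emph{quiet} if $\xi_i=0$ whenever $\max\{0,k-d+1\}\le i<k$. We claim that resets occur exactly at quiet times and that the state is then regular. This holds at $k=0$. Suppose it holds up to a quiet time $\tau$, and let $\tau'$ be the next quiet time.

If $\xi_\tau=0$, then $\tau'=\tau+1$, the new state is regular, and $\tilde J_{\tau'}=V^\circ-25+\alpha>V^\circ$. So a reset occurs.

If $\xi_\tau\ne0$, then $\tau'\ge\tau+d$. For $\tau<k<\tau'$ we have, inductively, $u^1=0$ up to time $k-1$, and some $z^j_k$ contains a term $12\xi_i\ne0$. Then $|z_k^j|\ge60d-5-5(d-2)>50d$, which forces the backup. At $\tau'$ the state is regular, because $u^1=0$ throughout and $u^2_{\tau'-1}=0$. Moreover, $\tilde J_{\tau'}=\trace(P\Gamma)+N\alpha\ge V^\circ$ by \eqref{eq:excess} and \eqref{eq:Vreg}. So a reset occurs, and the claim follows.

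\subsubsection*{Incurred cost}
If $k$ is quiet and $\xi_k\ne0$, the controller applies $u^2_{k+1}=\mp m-g\xi_k$. Quietness and the sign are independent of $\xi_k$, and $k$ is quiet with probability at least $1-1/(25d)>0.9$. Since $\E[\xi_k]=0$ and $\E[\xi_k^2]=1$,
\[
\E[\ell(X_{k+1},U_{k+1})]\ge360d\cdot0.9\cdot g^2\ge9d\qquad\text{for all }k\ge0,
\]
whereas $\alpha<170$. As $d$ is arbitrary, \eqref{eq:claimB} fails for every fixed multiple of $\alpha$. In particular, the last term in Proposition~\ref{prop:true} cannot be dropped.

\subsection{Terminal hypotheses: feasibility fails without the corrections}\label{sec:exfeas}
In both cases below let $N=1$, $X_0=0$, $Q=I$, $R=1$, $\mathbb U=\R$, $\varepsilon_x=\frac15$, $\sigma_x=3$, and $W_k\sim\mathcal N(0,I)$. In both, $K=0$ and the first OCP is solved by $U_{0|0}=0$, so $X_{1|0}=\psi_0$. With positive probability $X_1\notin\mathbb X$, which excludes a reset at $k=1$. We show that the backup is infeasible as well.

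\subsubsection*{Case 1: Element-wise covariance bounds}
Let $a=(1,1)^\top$, $b=(1,-1)^\top$, $A=ab^\top$, and $B=b$, so that $P=I+2bb^\top$. Take $\mathbb X=[-100,100]^2$ and $\Xf=\{\|x\|_P\le1\}$. The matrix $\widehat\Sigma=\frac12(I+aa^\top)$ dominates $I$ element-wise and gives $\Gamma=\widehat\Sigma+aa^\top$, whose trace is $4$. The terminal state of the backup problem is $ab^\top\psi_0+bU_{1|1}+\psi_1$. Since $a\perp b$, its covariance has trace at least $6$, so it violates the element-wise bound.

\subsubsection*{Case 2: Terminal condition on the chance constraints only}
Let $A=0$, $B=1$, $\Gamma=1$, $\mathbb X=[-2.5,2.5]$, and $\Xf=[-0.1,0.1]$. A random variable with mean in $\Xf$ and variance at most $1$ leaves $\mathbb X$ with probability at most $1.01/6.25<\frac15$, as \cite{Pan} requires. But the backup problem demands $\av[\psi_0]\pm3\sd[\psi_0]=\pm3\in\mathbb X$.

\section{Conclusion and outlook}\label{sec:concl}
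Under Assumptions~\ref{ass:data}--\ref{ass:term} and initial feasibility, Lemma~\ref{lem:hankel}, the shifted sequence, and identity~\eqref{eq:key} give recursive feasibility and both cost bounds. The average taken in the objective determines which cost is bounded: the predicted cost for the algorithm of \cite{Pan}, and the incurred cost for its conditioned version. The printed statement, which bounds the incurred cost of the original algorithm, is false. We have not addressed closed-loop satisfaction of the chance constraints or errors in estimated disturbances. Conditions that can be checked offline and make the extra term in Proposition~\ref{prop:true} sublinear would also be of interest.

\begin{thebibliography}{10}
\bibitem{Willems} J.~C. Willems, P.~Rapisarda, I.~Markovsky, and B.~L.~M. De~Moor, ``A note on persistency of excitation,'' \emph{Systems \& Control Letters}, vol.~54, no.~4, pp.~325--329, 2005.
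\bibitem{Pan} G.~Pan, R.~Ou, and T.~Faulwasser, ``Towards data-driven stochastic predictive control,'' arXiv:2212.10663; \emph{Int. J. Robust Nonlinear Control}, 2023, doi:10.1002/rnc.6812. Statements and numbering refer to the arXiv version.
\bibitem{Farina} M.~Farina, L.~Giulioni, L.~Magni, and R.~Scattolini, ``A probabilistic approach to model predictive control,'' in \emph{Proc. 52nd IEEE Conf. Decision and Control}, 2013, pp.~7734--7739.
\bibitem{HZ} L.~Hewing and M.~N. Zeilinger, ``Stochastic model predictive control for linear systems using probabilistic reachable sets,'' in \emph{Proc. 57th IEEE Conf. Decision and Control}, 2018, pp.~5182--5188.
\bibitem{KZ} J.~K\"ohler and M.~N. Zeilinger, ``Recursively feasible stochastic predictive control using an interpolating initial state constraint -- extended version,'' arXiv:2203.01073, 2022.
\bibitem{HWZ} L.~Hewing, K.~P. Wabersich, and M.~N. Zeilinger, ``Recursively feasible stochastic model predictive control using indirect feedback,'' \emph{Automatica}, vol.~119, 109095, 2020.
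\bibitem{PanOF} G.~Pan, R.~Ou, and T.~Faulwasser, ``On data-driven stochastic output-feedback predictive control,'' arXiv:2211.17074.
\bibitem{Mayne} D.~Q. Mayne, J.~B. Rawlings, C.~V. Rao, and P.~O.~M. Scokaert, ``Constrained model predictive control: Stability and optimality,'' \emph{Automatica}, vol.~36, no.~6, pp.~789--814, 2000.
\bibitem{vanWaarde} H.~J. van Waarde, C.~De~Persis, M.~K. Camlibel, and P.~Tesi, ``Willems' fundamental lemma for state-space systems and its extension to multiple datasets,'' arXiv:2002.01023, 2020.
\bibitem{Berberich} J.~Berberich, A.~Iannelli, A.~Padoan, J.~Coulson, F.~D\"orfler, and F.~Allg\"ower, ``A quantitative and constructive proof of Willems' fundamental lemma and its implications,'' arXiv:2208.00905, 2022.
\end{thebibliography}
\end{document}
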